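# Star Thickness and the Approximability of Active Learning with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must identify one of $n$ hypotheses with $m$ tests, and may perform a test only after its predecessors in a given partial order. We classify hypothesis classes by how well this problem can be approximated when the partial order is arbitrary. The relevant parameter, which we call the *star thickness* $\tau$ of the class, refines the star number of Hanneke and Yang.

For every class with finite $\tau$, every prior and every fixed $\varepsilon>0$, we approximate the optimal expected number of tests within $\tau+\sqrt{\tau^2+1}+\varepsilon$ in quasi-polynomial time. The ratio does not depend on $n$ or $m$. For $\tau=0$, which means finite star number, this is an approximation scheme. For every class with $1\le\tau<\infty$, no ratio below $2\tau$ is possible in quasi-polynomial time, provided that a gap problem of Bansal and Khot cannot be solved in such time. The two bounds differ by less than $1/(2\tau)$.

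In polynomial time, finite thickness gives an $O(\log n)$-approximation for the worst case and for the uniform average case. For every class of infinite thickness, it is NP-hard to approximate the worst case, or the average case with arbitrary priors, within $2^{\log^{1-\varepsilon}m}$.

**Keywords:** Bayesian active learning, Precedence constraints, Star number, Decision trees, Approximation algorithms

## 1. Introduction

Let $\mathcal H$ be a set of $n\ge2$ hypotheses and $\mathcal T$ a set of $m$ tests. Test $x$ gives the answer $x(h)$ when the unknown target is $h$, and every two hypotheses are distinguished by some test. The learner performs tests adaptively until it knows the target. A partial order on $\mathcal T$ specifies which tests must come before which. The *worst-case problem* (PCWCAL) minimizes the largest number of tests performed. The *average-case problem* (PCACAL) minimizes the expected number under a given prior $\pi$.

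These problems, with the uniform prior, were studied by Anonymous (2026) and by Szyfelbein and Dereniowski (2026). Their algorithms repeatedly solve a covering problem and lose a factor $\log n$ in the recursion. The resulting ratios are $O(\log n)$ for inforests, $O(\log^2 n)$ for outforests, and $\sqrt m$ up to logarithmic factors for general orders. General orders are conditionally hard to approximate within a polynomial factor.

One result of Anonymous (2026) restricts the hypotheses instead of the order: binary search has an $O(\log n)$-approximation under *every* partial order. This suggests two questions. Which hypothesis classes remain tractable under arbitrary precedence constraints? For those classes, can the logarithmic loss be avoided?

### 1.1. Our contribution

A *class* $\mathcal C$ is a set of functions on a possibly infinite domain. An instance is *drawn from* $\mathcal C$ if, up to renaming the answers of each test, $\mathcal T$ is a finite subset of the domain and $\mathcal H$ is any set of restrictions of members of $\mathcal C$ to $\mathcal T$. The algorithm receives the table of answers. The partial order is unrestricted.

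**Definition 1 (Star thickness).** An *$(s,t)$-star* consists of hypotheses $h_1,\dots,h_s$ and disjoint sets $X_1,\dots,X_s$ of $t$ tests each, called *legs*. On each test in $X_i$, all $h_j$ with $j\ne i$ give the same answer and $h_i$ gives a different one. The *star thickness* $\tau(\mathcal C)\in\{0,1,\dots,\infty\}$ is the supremum of those $t\geq 1$ for which $\mathcal C$ has an $(s,t)$-star for every $s$. It is $0$ if there is no such $t$.

The largest $s$ for which an $(s,1)$-star exists is within one of the star number of Hanneke and Yang (2015). Thus $\tau=0$ exactly when the star number is finite, as it is for binary search. Singletons on an infinite domain have $\tau=1$. Binary search on an infinite line with at most $k$ permanently wrong answers has $\tau=k$ (Observation 5). Intervals and halfplanes have $\tau=\infty$.

Write $\alpha_\tau=\tau+\sqrt{\tau^2+1}$. Our main result is the following.

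**Theorem 2.** *Let $\mathcal C$ have finite star thickness $\tau$ and fix $\varepsilon>0$. On instances drawn from $\mathcal C$, with any prior, PCACAL has a deterministic $(\alpha_\tau+\varepsilon)$-approximation. Its running time is $(mn)^{O(\log mn)}$ times a polynomial in the input length, where the hidden constant depends on $\mathcal C$ and $\varepsilon$.*

In polynomial time we obtain a logarithmic ratio for both objectives.

**Theorem 3.** *Given $s$, $\tau$ and an instance with no $(s,\tau+1)$-star, one can compute in polynomial time a strategy that is an $O((s+\tau)\log n)$-approximation both for PCWCAL and for PCACAL with the uniform prior.*

The lower bounds hold for each class separately. The first uses Assumption 13, which says that a gap problem of Bansal and Khot (2009) has no quasi-polynomial algorithm.

**Theorem 4.** *Let $\mathcal C$ be any class, let $\tau=\tau(\mathcal C)$, and fix $\varepsilon>0$. The following hold for instances drawn from $\mathcal C$.*

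1. *If $1\le\tau<\infty$, then under Assumption 13, PCACAL has no quasi-polynomial $(2\tau-\varepsilon)$-approximation, even with the uniform prior.*
2. *PCWCAL, and PCACAL with arbitrary priors, are NP-hard to approximate within $\tau-1-\varepsilon$ if $3\le\tau<\infty$, and within $2^{\log^{1-\varepsilon}m}$ if $\tau=\infty$.*

| thickness | example | upper bound | lower bound |
|---|---|---|---|
| $0$ | binary search | $1$ | $1$ |
| $1$ | one wrong answer | $1+\sqrt2$ | $2$ * |
| $2$ | two wrong answers | $2+\sqrt5$ | $4$ * |
| finite $\tau\ge1$ | $\tau$ wrong answers | $\alpha_\tau<2\tau+\frac1{2\tau}$ | $2\tau$ * |
| $\infty$ | intervals | – | $2^{\log^{1-\varepsilon}m}$ ** |

Table 1: Quasi-polynomial approximability of PCACAL with arbitrary priors, for every class of the given thickness, up to an additive $\varepsilon$. (* under Assumption 13; ** unless NP has quasi-polynomial algorithms.)

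Under these assumptions, PCACAL for a class has a quasi-polynomial approximation scheme if and only if the star number is finite. It has a quasi-polynomial constant-factor approximation if and only if the star thickness is finite.

### 1.2. Our techniques

A recursive algorithm compares each of its $\log n$ stages with the entire optimum. With precedence constraints these comparisons are hard to improve one at a time, because different stages share prerequisites. We use a single comparison for the whole run.

We solve a linear program that imitates a random decision tree. The learner keeps a posterior over both the target and this tree, and performs a test only when it lies on the target's path with posterior probability at least $\lambda$. Any strategy that follows this rule costs at most $1/\lambda$ times the value of the program.

It may happen that no informative test reaches the threshold. The learner then samples a small committee of hypotheses and conditions the program on how the tree separates them. This step performs no test. We show that, for $\lambda$ slightly below $1/\alpha_\tau$, it has a constant probability of raising a reasonably balanced test above the threshold. Logarithmically many committees therefore suffice, and the program has quasi-polynomial size.

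### 1.3. Related work

Without precedence constraints, average-case decision trees have an $O(\log n)$-approximation (Gupta et al., 2017), which is optimal for arbitrary priors (Chakaravarthy et al., 2007). Li et al. (2020) obtain a constant ratio for the uniform prior in subexponential time. Dereniowski et al. (2017) give a quasi-polynomial approximation scheme for worst-case search in weighted trees. Covering with precedence constraints was studied by McClintock et al. (2017) and is closely related to Red-Blue Set Cover (Chlamtáč et al., 2023).

On a single star, the learning problem is not adaptive, and it becomes a covering or ordering problem with a submodular cost. Iwata and Nagano (2009) approximate such covering problems within the maximum frequency. Iwata et al. (2012) and Fokkink et al. (2019) give 2-approximations for the ordering problem. Our threshold rule is an adaptive form of the rounding of Iwata and Nagano.

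Our relaxation is a variant of the hierarchy of Sherali and Adams (1990). Rounding such relaxations by conditioning is an established method (Barak et al., 2011; Rothvoß, 2011). Sampling a committee from the posterior goes back to Seung et al. (1992). The star number was introduced to characterize label complexity, which is a statistical quantity. Here a refinement of it governs a computational one.

## 2. Preliminaries

**Costs.** Our algorithms work in a more general model. Performing a set $S$ of tests costs $g(S)$, where $g$ is an integer-valued monotone submodular function given by a value oracle, with $g(\emptyset)=0$ and $g(\{x\})\ge1$. Put $W=g(\mathcal T)$.

The Lovász extension of $g$ is
$$\hat g(y)=\int_0^\infty g(\{x:y_x\ge\theta\})\,d\theta,\qquad y\in\mathbb R_{\ge0}^{\mathcal T}.$$
It is a maximum of linear functions, and a maximizing function can be found by sorting $y$ (Lovász, 1983). Linear programs with constraints of the form $\hat g(y)\le z$ can therefore be solved by the ellipsoid method (Grötschel et al., 1988).

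**Decision trees.** A test is *informative* on a set of hypotheses if it is not constant on that set. A *tree for* $Q\subseteq\mathcal H$ is a decision tree with one leaf for each member of $Q$, in which the test at each internal node is informative on the hypotheses reaching that node. There is one empty tree, for $Q=\emptyset$. A tree for $Q$ is determined by its list of tests in preorder, so there are at most $(m+1)^{|Q|}$ of them.

Let $\mathrm{path}_D(h)$ be the set of tests on the path to $h$, and put $\mathrm{COST}(D,h)=g(\mathrm{path}_D(h))$. For $Q'\subseteq Q$, the *restriction* $D|Q'$ is obtained by deleting the branches with no leaf in $Q'$ and contracting the nodes left with one child. Clearly $\mathrm{path}_{D|Q'}(h)\subseteq\mathrm{path}_D(h)$ for $h\in Q'$.

Precedence constraints are the special case in which $g(S)$ counts the tests of $S$ together with all their predecessors. Then $W=m$. To execute a tree, we perform the missing predecessors before each test. Conversely, removing the uninformative nodes from a strategy that respects the order gives a tree of no larger cost. The two formulations thus have the same optimum.

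**Observation 5.** *If every member of $\mathcal C$ differs in at most $k$ points from a member of a class $\mathcal C_0$ of finite star number, then $\tau(\mathcal C)\le k$.*

**Proof.** Take an $(s,k+1)$-star in $\mathcal C$, and choose $f_i\in\mathcal C_0$ within distance $k$ of $h_i$. For $i\neq j$, draw an arc $i\to j$ if $f_i$ and $h_i$ differ somewhere on $X_j$. Out-degrees are at most $k$, so there is an independent set of size at least $s/(2k+1)$. Each leg $X_i$ contains a test on which $f_i$ and $h_i$ agree. On the independent set, these tests and the $f_i$ form a star in $\mathcal C_0$. Hence $s$ is bounded. ∎

Equality holds if the domain is infinite and $\mathcal C$ contains every way of flipping $k$ labels of some binary function.

**Light and heavy tests.** Let $\nu$ be a distribution on hypotheses and let $\gamma>0$. For each test $x$, fix a most likely answer $c(x)$ under $\nu$. A hypothesis $h$ *deviates* on $x$ if $x(h)\ne c(x)$. The test is *light* if the deviating hypotheses have mass at most $\gamma$, and *heavy* otherwise. Every answer to a heavy test has mass below $1-\gamma$. Let $L(h)$ be the set of light tests on which $h$ deviates.

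Our algorithms use the structure of the class only through the next lemma.

**Lemma 6.** *If there is no $(s,\tau+1)$-star, then for every integer $k>\tau$,*
$$\nu\{h:|L(h)|\ge k\}\le\frac{4s\gamma k}{k-\tau}.$$

**Proof.** Let $\beta$ be the left side, and suppose that it exceeds the right side. Draw $h_1,\dots,h_{2s}$ independently from $\nu$ conditioned on $|L(h)|\ge k$. For each $i$, select $k$ tests from $L(h_i)$ by a fixed rule.

Call a test selected for $i$ *spoiled* if some $h_j$ with $j\ne i$ deviates on it. Given $h_i$, this has probability at most $2s\gamma/\beta$. The expected number of spoiled tests of $i$ is therefore less than $(k-\tau)/2$. By Markov's inequality, with probability above $1/2$ index $i$ has at least $\tau+1$ unspoiled tests.

In some outcome this holds for at least $s$ indices. Their hypotheses and unspoiled tests form an $(s,\tau+1)$-star, a contradiction. ∎

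## 3. A warm up: A logarithmic ratio in polynomial time

We prove Theorem 3 for any cost function $g$. As in Anonymous (2026), the lower bound comes from one path of an optimal tree.

The algorithm works in phases. Let $V$ be the set of hypotheses consistent with the answers so far, with $|V|\ge2$. Take $\nu$ uniform on $V$ and $\gamma=1/(64s)$. Put $V_0=\{h\in V:|L(h)|\le2\tau\}$. Lemma 6 with $k=2\tau+1$ gives $|V_0|\ge7|V|/8$. Compute
$$b_1=\min\{g(\{x\}):x\text{ heavy}\},$$
$$b_2=\min\Big\{\hat g(y):\ y\in[0,1]^{\mathcal T},\ \sum_{h\in V_0}\min\Big(1,\sum_{x\in L(h)}y_x\Big)\ge\frac{3|V|}8\Big\},$$
where the minimum of an empty set is $\infty$.

**Lemma 7.** *In every tree $D^*$ for $\mathcal H$, at least half of the hypotheses of $V$ have cost at least $\min(b_1,b_2)$.*

**Proof.** Follow the answers $c(x)$ from the root of $D^*|V$. Stop at the first node by which at least half of $V$ has deviated. Such a node exists, since at most one hypothesis never deviates. Let $P$ be the set of tests met, including the last one.

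More than half of $V$ reaches the last node, and each of these hypotheses costs at least $g(P)$. If $P$ contains a heavy test, then $g(P)\ge b_1$. Otherwise $P$ meets $L(h)$ for at least $|V|/2-|V|/8$ members $h$ of $V_0$. Its indicator vector is then feasible, so $g(P)\ge b_2$. ∎

**Proof of Theorem 3.** If $b_1\le b_2$, perform a cheapest heavy test. This costs at most $b_1$ and multiplies $|V|$ by at most $1-\gamma$. Any run has $O(s\log n)$ phases of this type.

Otherwise $b_2$ is finite, which forces $\tau\ge1$. Take an optimal $y$ and perform the tests in $S=\{x:y_x\ge1/(16\tau)\}$. Monotonicity gives $g(S)\le16\tau b_2$. At least $|V|/4$ members $h$ of $V_0$ satisfy $\sum_{x\in L(h)}y_x\ge1/8$, and for each of them $S$ meets $L(h)$. If the target deviates on a light test of $S$, at most $\gamma|V|$ hypotheses remain. If it does not, at most $3|V|/4$ remain. Any run has $O(\log n)$ phases of this type.

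The cost of a run is at most the sum of the costs of its phases. By Lemma 7, $\min(b_1,b_2)$ never exceeds the worst-case optimum, which proves the first claim.

For the average case, let $D^*$ be an optimal tree. Lemma 7 gives
$$|V|\min(b_1,b_2)\le2\sum_{h\in V}\mathrm{COST}(D^*,h).$$
For fixed $i$, the sets $V$ at which the $i$-th phase of a given type begins are pairwise disjoint. Summing over these sets, then over $i$ and the two types, proves the second claim. ∎

Every instance satisfies the assumption of Theorem 3 with $s=\tau+1=\lfloor\sqrt m\rfloor+1$. The same algorithm thus gives $O(\log n)$ for binary search and $O(\sqrt m\log n)$ in general.

## 4. Average case without the logarithm

We prove the following statement. Theorem 2 is the case $W=m$, after rescaling $\varepsilon$.

**Theorem 8.** *Suppose that the instance has no $(s,\tau+1)$-star, where $s$ and $\tau$ are given. For any cost function $g$, prior $\pi$ and rational $\varepsilon\in(0,1/10]$, one can deterministically compute a tree of expected cost at most $(1+O(\varepsilon))\,\alpha_\tau\,\mathrm{OPT}$. The running time is $(mn)^{O(d)}$ times a polynomial in the input length, where*
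$$d=O\big(s(\tau+1)\,\varepsilon^{-5}\log(nW/\varepsilon)\big).$$

First mix $\pi$ with the uniform distribution, giving the latter weight $\varepsilon/W$. All costs lie in $[1,W]$, so this changes the expected cost of every tree by a factor in $[1-\varepsilon,1+\varepsilon]$. We may therefore assume that $\pi(h)\ge\varepsilon/(nW)$ for all $h$.

The number $\lambda_0=1/\alpha_\tau$ satisfies $\lambda_0^2+2\tau\lambda_0=1$. Fix a rational $\lambda\in[(1-2\varepsilon)\lambda_0,(1-\varepsilon)\lambda_0]$. Then
$$\lambda^2+2\tau\lambda\le1-\varepsilon.\tag{1}$$
The other parameters are
$$\gamma=\frac{\varepsilon}{32s(\tau+1)},\qquad \delta=\frac{\varepsilon^2}{32},\qquad N=\Big\lceil\frac{192}{\varepsilon^2}\Big\rceil,$$
$$K=\Big\lceil\frac2\gamma\ln\frac{nW}\varepsilon\Big\rceil,\qquad R=\Big\lceil\frac{8K}\delta\Big\rceil,\qquad d=NR.$$
Since $\lambda_0\ge1/(2\tau+1)$, we have $\gamma<\lambda/2$.

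### 4.1. The relaxation

A *view* is a tree $D$ for a set $Q(D)$ of at most $d$ hypotheses. For each view $D$, hypothesis $h\in\mathcal H$ and test $x$, introduce variables $p(D)$, $y(D,h,x)$ and $z(D,h)$. The hypothesis $h$ need not belong to $Q(D)$. We minimize $\sum_h\pi(h)z(\emptyset,h)$ subject to the following constraints.

* **(R1)** $p(\emptyset)=1$ and $0\le y(D,h,x)\le p(D)$.
* **(R2)** For every $Q'\supseteq Q(D)$ with $|Q'|\le d$, each variable of $D$ equals the sum of the corresponding variables over the trees $D'$ for $Q'$ with $D'|Q(D)=D$.
* **(R3)** $y(D,h,x)=p(D)$ if $h\in Q(D)$ and $x\in\mathrm{path}_D(h)$.
* **(R4)** $\hat g(y(D,h,\cdot))\le z(D,h)\le W\,p(D)$.

Every tree $D^*$ for $\mathcal H$ gives a feasible solution. Let $p(D)$ indicate that $D=D^*|Q(D)$, and put
$$y(D,h,x)=p(D)\,\mathbf 1[x\in\mathrm{path}_{D^*}(h)],\qquad z(D,h)=p(D)\,\mathrm{COST}(D^*,h).$$
Hence the optimal value $\mathrm{LP}$ is at most $\mathrm{OPT}$. There are $(mn)^{O(d)}$ variables, so we can compute an optimal solution within the stated time.

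When $p(D)>0$, write $\bar y_D(h,x)=y(D,h,x)/p(D)$ and $\bar z_D(h)=z(D,h)/p(D)$. To *extend* $D$ by a set $C$ of hypotheses means to sample a tree $D'$ for $Q(D)\cup C$ that restricts to $D$, with probability $p(D')/p(D)$. As long as $|Q(D)\cup C|\le d$, the constraints imply:

* **(E1)** $\mathbb E\,\bar y_{D'}=\bar y_D$ and $\mathbb E\,\bar z_{D'}=\bar z_D$.
* **(E2)** If $h\in C$, then $\Pr[x\in\mathrm{path}_{D'}(h)]\le\bar y_D(h,x)$.
* **(E3)** Extending by a part of $C$ and then by the rest gives the same distribution as extending by $C$.

### 4.2. The algorithm

The state consists of the set $V$ of consistent hypotheses and a view $D$. Suppose that $|V|\ge2$. Let $\pi_V$ be the prior conditioned on $V$, let $h_0$ be a most likely member of $V$, and let $\rho$ be the prior conditioned on $V\setminus\{h_0\}$. Light and heavy tests are defined with respect to $\gamma$ and
$$\nu=(\pi_V+\rho)/2.$$
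The *score* of a test is
$$Y_D(x)=\sum_{h\in V}\pi_V(h)\,\bar y_D(h,x).$$

**Algorithm 1.** Start with $V=\mathcal H$ and the empty view. While $|V|\ge2$, do the following, breaking ties by a fixed rule.

1. If some test informative on $V$ has score at least $\lambda$, perform one such test, choosing a heavy one if possible. Update $V$.
2. Otherwise, if fewer than $R$ rounds have been held, hold a *round* by extending $D$ by a random committee:
   * if $\pi_V(h_0)\ge\lambda$, the committee is $h_0$ and two independent samples from $\rho$;
   * if $\pi_V(h_0)<\lambda$, it is $N-1$ independent samples from $\pi_V$.
3. Otherwise, *give up* and perform informative tests until $|V|=1$.

At the start of every round, $|Q(D)|\le d-N$. All extensions used below are therefore defined.

### 4.3. The cost of the threshold rule

**Lemma 9.** *Let $U$ be the set of tests performed in Step 1. Then $\mathbb E\,g(U)\le\mathrm{LP}/\lambda$.*

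**Proof.** Let $h^*\sim\pi$ be the target and $D_{\rm end}$ the last view. For the analysis, draw an independent uniform $\theta\in(0,1]$ and put
$$Z=\{x:\bar y_{D_{\rm end}}(h^*,x)\ge\theta\}.$$
Conditioned on $h^*$, both $\bar y_D(h^*,x)$ and $\bar z_D(h^*)$ are martingales by (E1), and the run has bounded length. By (R4) and the homogeneity of $\hat g$,
$$\mathbb E\,g(Z)\le\mathbb E\,\bar z_{D_{\rm end}}(h^*)=\mathrm{LP}.$$

The history of the run, consisting of its answers and random choices, is equally likely under all targets in the current set $V$. Given the history, $h^*$ therefore has distribution $\pi_V$. The martingale property gives, at every step,
$$\Pr[x\in Z\mid\text{history}]=Y_D(x).\tag{2}$$

Let $x_1,x_2,\dots$ be the tests of $U$ in order, and put $\Delta_i=g(\{x_1,\dots,x_i\})-g(\{x_1,\dots,x_{i-1}\})$. Monotonicity and submodularity give
$$g(Z)\ge g(Z\cap U)\ge\sum_i\mathbf 1[x_i\in Z]\,\Delta_i.$$
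When $x_i$ is chosen, $\Delta_i$ is determined by the history, and the probability in (2) is at least $\lambda$. Taking expectations gives $\mathbb E\,g(Z)\ge\lambda\,\mathbb E\sum_i\Delta_i=\lambda\,\mathbb E\,g(U)$. ∎

### 4.4. A committee finds a heavy test

Call a round *successful* if some heavy test has score at least $\lambda$ in the new view. The next step then performs a heavy test.

**Lemma 10.** *From any state in which a round is held, the round is successful with probability at least $\delta$.*

**Proof.** Let $D$ be the view before the round and $D'$ the view after it. Call $h\in V$ *regular* if $|L(h)|\le\tau$. By Lemma 6 with $k=\tau+1$, the irregular hypotheses have $\nu$-mass at most $\varepsilon/8$. They thus have mass at most $\varepsilon/4$ under each of $\pi_V$ and $\rho$.

For $h\in V$, every test in $L(h)$ is informative on $V$. Since Step 1 did not apply,
$$\sum_{x\in L(h)}Y_D(x)\le\tau\lambda\qquad\text{for every regular }h.\tag{3}$$
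Put $a=\pi_V(h_0)$.

**Case 1: $a\ge\lambda$.** The committee is $\{h_0,h_1,h_2\}$ with $h_1,h_2\sim\rho$. Let $B$ be the restriction of $D'$ to the committee. By (R3), every test in $\mathrm{path}_B(h_0)$ has new score at least $a\ge\lambda$. The round is therefore successful unless all these tests are light. Call the latter event $\mathcal E$.

Since $\nu(h_0)\ge\lambda/2>\gamma$, the hypothesis $h_0$ deviates on no light test. On $\mathcal E$, the test at which $h_1$ leaves the path of $h_0$ thus belongs to $L(h_1)\cap\mathrm{path}_B(h_0)$. It also belongs to $\mathrm{path}_B(h_2)$ if $h_2$ leaves no earlier than $h_1$. By symmetry, the probability that $\mathcal E$ holds and $h_2$ leaves no earlier is at least $\Pr[\mathcal E]/2$.

We have $Y_D(x)=a\,\bar y_D(h_0,x)+(1-a)\,\mathbb E_{h_2}\bar y_D(h_2,x)$. Hence (3) and (E2) give
$$
\begin{aligned}
\tau\lambda&\ge\mathbb E\Big[\mathbf 1[h_1\text{ regular}]\sum_{x\in L(h_1)}Y_D(x)\Big]\\
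&\ge a\Big(\Pr[\mathcal E]-\frac\varepsilon4\Big)+(1-a)\Big(\frac{\Pr[\mathcal E]}2-\frac\varepsilon4\Big)\ \ge\ \frac{\Pr[\mathcal E]}2-\frac\varepsilon4 .
\end{aligned}
$$
By (1), $\Pr[\mathcal E]\le1-\varepsilon/2$. The round succeeds with probability at least $\varepsilon/2\ge\delta$.

**Case 2: $a<\lambda$.** The committee is $h_1,\dots,h_{N-1}\sim\pi_V$. For the analysis, draw one more independent sample $h_N\sim\pi_V$ and extend $D'$ by it, obtaining $D''$. Put
$$B=D''|\{h_1,\dots,h_N\},\qquad B'=D'|\{h_1,\dots,h_{N-1}\}.$$
Then $B'$ is a restriction of $B$. By (E3), the joint distribution of the samples and $B$ is invariant under permuting the $N$ indices. Samples may coincide.

The *spine* of a tree starts at the root. At a node with a light test $x$, it moves to the child with answer $c(x)$ if that child exists. In every other situation it ends.

If the spine of $B$ ends at a heavy test or at a leaf, let $G$ be the set of indices $i$ such that $h_i$ reaches its end. Otherwise let $G=\emptyset$. Define $G'\subseteq\{1,\dots,N-1\}$ from $B'$ in the same way. Put
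$$F=|G|/N,\qquad F'=|G'|/N,\qquad \varphi(u)=\max(0,u-\lambda).$$

*Many samples reach the end of the spine.* Suppose that $1$ and $2$ are not both in $G$. Then both $h_1$ and $h_2$ reach a light node of the spine at which one of them deviates. So $L(h_1)$ meets $\mathrm{path}_B(h_2)$, or $L(h_2)$ meets $\mathrm{path}_B(h_1)$. By (E2), (3) and the independence of the samples, each of these events has probability at most $\tau\lambda+\varepsilon/4$. Using symmetry and (1),
$$\mathbb E F^2\ge\mathbb E\frac{|G|(|G|-1)}{N(N-1)}=\Pr[1,2\in G]\ge1-2\tau\lambda-\frac\varepsilon2\ge\lambda^2+\frac\varepsilon2 .$$
Since $F^2-\lambda^2\le2\varphi(F)$, we get $\mathbb E\varphi(F)\ge\varepsilon/4$, and therefore
$$\mathbb E\big[\varphi(F)^2\big]\ge\varepsilon^2/16.\tag{4}$$

*One sample rarely changes the spine.* Removing a sample from $B$ deletes at most one leaf and contracts at most one node, the parent of that leaf. Let $\mathcal S$ be the event that removing sample $N$ does not contract the last internal node of the spine. If $B$ is a single leaf, $\mathcal S$ holds. At most two indices can cause a given node to be contracted, so $\Pr[\mathcal S]\ge1-2/N$.

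We claim that on $\mathcal S$ we have $G'=G\setminus\{N\}$, and that the two spines have the same end if $G'\neq\emptyset$. There are three situations to check.

* If no node is contracted, the spine changes only when the deleted leaf was its end. In that situation $G=\{N\}$ and $G'=\emptyset$.
* If the contracted node is off the spine, the spine does not change.
* If the contracted node is on the spine, it is not the last internal node there. The deleted leaf then hung off the spine, and the spine becomes shorter and keeps its end.

This proves the claim. It follows that $|F-F'|\le1/N$ on $\mathcal S$, and that $\mathbb E|\varphi(F)-\varphi(F')|\le3/N$.

*The last sample measures the score.* By symmetry,
$$\mathbb E[F\varphi(F)]=\mathbb E\big[\mathbf 1[N\in G]\,\varphi(F)\big]\le\mathbb E\big[\mathbf 1[N\in G\text{ and }\mathcal S]\,\varphi(F')\big]+\frac3N.\tag{5}$$
Condition on the committee and on $D'$. This determines $F'$ and whether the round is successful. Suppose that $\varphi(F')>0$, so that $G'\ne\emptyset$, and that the round is not successful. We bound the conditional probability of the event "$N\in G$ and $\mathcal S$".

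* If the spine of $B'$ ends at a leaf, the event forces $h_N$ to be the hypothesis at that leaf. This has probability at most $a<\lambda$.
* If it ends at a heavy test $x$, the event forces $x\in\mathrm{path}_{D''}(h_N)$. By (E2), this has probability at most $Y_{D'}(x)<\lambda$.

Let $\sigma$ be the probability of success. Since $\varphi\le1$, inequality (5) gives
$$\mathbb E[F\varphi(F)]\le\lambda\,\mathbb E\varphi(F')+\sigma+\frac3N\le\lambda\,\mathbb E\varphi(F)+\sigma+\frac6N.$$
Finally, $(F-\lambda)\varphi(F)=\varphi(F)^2$. By (4), $\sigma\ge\varepsilon^2/16-6/N\ge\delta$. ∎

### 4.5. Proof of the main theorem

**Lemma 11.** *Algorithm 1 gives up with probability at most $\varepsilon/W$.*

**Proof.** Put $r(V)=\pi(V)-\max_{h\in V}\pi(h)$ and $\Phi(V)=\pi(V)\,r(V)$. For a nonempty $V'\subseteq V$,
$$\pi(V')=\pi_V(V')\,\pi(V),\qquad r(V')\le\pi(V'\setminus\{h_0\})=\rho(V')\,r(V).$$
So $\Phi$ never increases. If $V'$ results from a heavy test, then $\nu(V')<1-\gamma$. One of $\pi_V(V')$ and $\rho(V')$ is then below $1-\gamma$, and $\Phi(V')\le(1-\gamma)\Phi(V)$.

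Initially $\Phi\le1$, and $\Phi\ge(\varepsilon/(nW))^2$ as long as $|V|\ge2$. A run that gives up has therefore performed at most $K$ heavy tests in Step 1. So at most $K$ of its $R$ rounds were successful. By Lemma 10, the probability of this is at most $\Pr[\mathrm{Bin}(R,\delta)\le K]$. Since $R\delta\ge8K$, the Chernoff bound makes this at most $e^{-K}\le\varepsilon/W$. ∎

**Proof of Theorem 8.** A run that gives up costs at most $W$. By Lemmas 9 and 11, the expected cost of Algorithm 1 is at most
$$\mathrm{LP}/\lambda+\varepsilon\le(1+O(\varepsilon))\,\alpha_\tau\,\mathrm{OPT}.$$

It remains to remove the randomness. A history is determined by its length, a target consistent with it, the committees drawn and the current view, since earlier views are restrictions of the current one. There are thus $(mn)^{O(d)}$ histories. By backward induction, replace each round by an outcome of smallest conditional expected cost. The result is a deterministic tree whose expected cost is no larger. ∎

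## 5. Hardness

### 5.1. Encoding a covering problem in a star

A *requirement system* has a ground set $\Omega$ and a set $I$ of items. Each item has between $1$ and $t$ *options*, which are subsets of $\Omega$. A *plan* orders the items and chooses one option for each. Let $u(i)$ be the size of the union of the options chosen up to and including item $i$.

**Lemma 12.** *Given a requirement system and an integer $M\ge1$, one can construct, in time polynomial in their size and in $M$, a precedence-constrained instance with hypotheses $h_0$ and $h_i$, $i\in I$. The instance is drawn from every class of thickness at least $t$. Its trees correspond to plans, with*
$$M\,u(i)\le\mathrm{COST}(D,h_i)\le M\,u(i)+|I|,$$
*and $h_0$ has the same cost as the last item.*

**Proof.** For each option of item $i$, create a test that answers $1$ on $h_i$ and $0$ on every other hypothesis. For each $\omega\in\Omega$, create $M$ *blank* tests that always answer $0$. They precede the tests of all options that contain $\omega$.

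To realize this table in the class, take a star with $1+|I|+M|\Omega|$ legs of size $t$. Keep only the hypotheses of the first $1+|I|$ legs. Take the tests of item $i$ from its own leg, and one blank test from each of the remaining $M|\Omega|$ legs.

Only option tests are informative, and each separates a single $h_i$ from the rest. A tree is therefore a sequence containing one option test per item, which is a plan. The cost of $h_i$ counts $M\,u(i)$ blank tests and at most $|I|$ option tests. ∎

**Proof of Theorem 4, part 2.** Take $M=\lceil|I|/\eta\rceil$ for a small constant $\eta>0$, and suppose that the options are nonempty. Up to a factor $1+\eta$, the worst-case cost is $M$ times the size of the union of all chosen options. The hypothesis $h_0$ attains the worst case. Giving it prior $1-\eta$ therefore puts the average cost within a factor $1-\eta$ of the worst-case cost.

Vertex cover in $\tau$-uniform hypergraphs is the case in which each item has $\tau$ singleton options. For $\tau\ge3$, it is NP-hard to approximate within any constant below $\tau-1$ (Dinur et al., 2005).

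With any number of options, minimizing the union is the depth-three Minimum Monotone Satisfying Assignment problem. For every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}\ell}$ on inputs of size $\ell$ (Dinur and Safra, 2004). Our reduction is polynomial, so both claims follow. ∎

### 5.2. The factor $2\tau$

For an integer $q\ge2$ and $\eta>0$, the problem $\mathrm{Gap}(q,\eta)$ has as input a bipartite graph with sides $A$ and $B$, each of size $k$. The task is to distinguish two cases.

* **Yes.** There are disjoint sets $A_1,\dots,A_q\subseteq A$ and disjoint sets $B_1,\dots,B_q\subseteq B$, each of size at least $(1-\eta)k/q$, with no edge between $A_i$ and $B_j$ for $i\ne j$.
* **No.** Every $A'\subseteq A$ and $B'\subseteq B$ of size at least $\eta k$ are joined by an edge.

Bansal and Khot (2009) show that this problem is NP-hard under a variant of the Unique Games Conjecture; see also Bazzi and Norouzi-Fard (2015). It is the source of their factor-two lower bound for single-machine scheduling with precedence constraints.

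**Assumption 13.** For every fixed $q\geq 2$ and every sufficiently small fixed $\eta>0$, $\mathrm{Gap}(q,\eta)$ has no quasi-polynomial algorithm.

**Proof of Theorem 4, part 1.** Write $t=\tau$, and let $\Gamma(a)$ be the neighbourhood of $a\in A$. Take $\Omega=B^t$ and $I=A^t$. The options of item $(a_1,\dots,a_t)$ are the $t$ cyclic shifts of the box
$$\Gamma(a_1)\times\dots\times\Gamma(a_t).$$
Apply Lemma 12 with $M=\lceil1/\eta\rceil$ and the uniform prior. Since $|I|=|\Omega|=k^t$, the average cost divided by $Mk^t$ differs from the average of $u(i)/k^t$ by $O(\eta+k^{-t})$. It suffices to analyze the latter average.

*Yes case.* Shrink the sets $A_i$ and $B_i$ to a common size between $(1-\eta)k/q$ and $k/q$. We list the elements of $\Omega$ as follows.

1. List all tuples with a coordinate outside $\bigcup_iB_i$. There are at most $t\eta k^t$ of them.
2. Choose one representative $(c_1,\dots,c_t)$ from each orbit of $[q]^t$ under cyclic shifts. List the corresponding boxes $B_{c_1}\times\dots\times B_{c_t}$ in uniformly random order.
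3. List the remaining tuples.

Order the items by the first time at which one of their options has been completely listed, and choose that option.

An item in $A_{c_1}\times\dots\times A_{c_t}$ has a complete option once the box of its orbit has been listed. By Burnside's lemma there are at most $q^t/t+q^{t-1}$ orbits, and each box has at most $(k/q)^t$ elements. The expected value of $u(i)/k^t$ for such an item is thus at most $t\eta+1/(2t)+1/q$. The other items form a fraction of at most $t\eta$. Hence some plan has average at most
$$\frac1{2t}+\frac1q+2t\eta.\tag{6}$$

*No case.* We claim that if $X\subseteq B^j$ has density at least $j\eta$, then at most a $j\eta$ fraction of the tuples $(a_1,\dots,a_j)$ have a box $\Gamma(a_1)\times\dots\times\Gamma(a_j)$ disjoint from $X$. For $j=1$ this is the No condition.

For $j>1$, let $B'$ consist of the first coordinates whose sections in $X$ have density at least $(j-1)\eta$. Then $|B'|\ge\eta k$. All but an $\eta$ fraction of the vertices $a_1$ have a neighbour in $B'$. For each of them, fix such a neighbour and apply the induction hypothesis to its section. This proves the claim.

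In any plan, the items with $u(i)\le(1-t\eta)k^t$ form a prefix. Their chosen options all avoid one set $X\subseteq\Omega$ of density at least $t\eta$. Applying the claim to each of the $t$ shifts shows that these items form a fraction of at most $t^2\eta$. Every plan therefore has average at least
$$(1-t^2\eta)(1-t\eta).\tag{7}$$

The ratio of (7) to (6) tends to $2t$ as $q\to\infty$ and $\eta\to0$. For fixed $t$, $q$ and $\eta$ the reduction is polynomial. A quasi-polynomial $(2\tau-\varepsilon)$-approximation would thus contradict Assumption 13. ∎

## 6. Conclusions and Future Work

Under the stated assumptions, star thickness determines the quasi-polynomial approximability of Bayesian active learning with precedence constraints. It does so exactly when $\tau=0$ and within an additive $1/(2\tau)$ when $1\le\tau<\infty$. When $\tau=\infty$, no constant ratio is possible.

We have not closed the gap between $2\tau$ and $\tau+\sqrt{\tau^2+1}$. It comes from the term $\lambda^2$ in (1), which accounts for pairs of hypotheses that both reach a heavy test whose score is still below the threshold. Our constant ratios also apply only to the expected cost, because Lemma 9 is a statement about expectations. Whether finite thickness gives a constant ratio for the deterministic worst case in quasi-polynomial time is left open.
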